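\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of posterior propriety for generalized linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat prior on the regression coefficients of a generalized linear mixed model (GLMM) can be used only if the resulting posterior has finite mass. Rao and Roy (2023) gave checkable conditions for this in binomial GLMMs with gamma priors on the precisions, a general link, and an arbitrary random effects design. Here we give a short, self-contained proof of their theorem. We generate the responses from latent noise and observe that all coefficient vectors reproducing the data lie in a random multiple of one fixed polytope. The normalizing constant is then at most the volume of that polytope times a single moment. The same argument covers power priors and Poisson responses. We also give a brief proof of the necessary conditions for binomial data, and an example shows that the condition on the gamma shape parameters cannot be relaxed in general.
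\end{abstract}

{\it Keywords: Bayesian GLMMs, Flat prior, Latent variables, Polytope, Posterior propriety, Variance component}

\section{Introduction}
\label{sec:int}

Correlated proportions and counts are routinely modeled by generalized linear mixed models (GLMMs), and Bayesian analyses of these models often place a flat prior on the regression coefficients. The posterior may then have infinite mass, and the output of a Gibbs sampler need not reveal the problem \citep{hc}. Propriety therefore has to be proved.

To describe the earlier work, write $y$ for the data, $X$ and $Z$ for the $n\times p$ and $n\times q$ design matrices of the fixed effects $\beta$ and the random effects $u$, and $c(y)$ for the normalizing constant of the posterior. For binary regression without random effects, \citet{cs} prove that $c(y)<\infty$ under a linear condition on $(X,y)$ and a moment condition on the link. \citet{rk} treat binomial responses, and \citet{sls} treat multinomial choice models with a wide class of latent distributions. For binary mixed models, \citet[Theorem 4.2]{csx} and \citet{wr} need rank conditions involving $Z$. \citet{mm} avoid these when the variance components have proper priors, but they assume an exponentially decaying bound on the likelihood, which is unavailable for links with polynomial tails.

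The main result of \citet{rr}, their Theorem 1, allows every $Z$ and every link distribution with a finite $p$th moment. Theirs is the only proof we know in this generality. It bounds the binomial probabilities in three cases, introduces latent variables, and invokes Lemma 4.1 of \citet{cs} to bound $\|\beta\|$. After the precisions are integrated out, norm and eigenvalue inequalities lead to two families of multivariate $t$ integrals. These are estimated by polar coordinates and trigonometric substitutions, with one-dimensional blocks handled separately.

The proof in this article reduces to the inequality
\begin{equation}
\label{eq:key}
c(y)\le \vol(K)\,\E R^p .
\end{equation}
Here $K$ is a nonrandom polytope determined by $X$ and the data, and $R$ is a scalar random variable measuring the size of all the noise, random effects included. We never estimate a binomial probability or compute the marginal density of $u$. The only tools are Tonelli's theorem and the gamma integral.

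Several ingredients are borrowed. The threshold representation of a binary response is classical; see \citet{ac}. Using it to bound $c(y)$ by an expected volume is the idea of \citet{cs}, which \citet{rr} also follow. The set of parameter values that reproduce the data from given noise is a basic object of fiducial inference \citep{hannig}, and the slack variables that we use to bound $K$ are standard in linear programming. Our contribution is to apply the threshold representation exactly, trial by trial, with the random effects counted as noise. This separates the geometry from the probability, and each then takes a few lines.

Section~\ref{sec:suf} states the theorem and its analogues for power priors and Poisson data. Section~\ref{sec:nec} concerns necessary conditions, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix, beginning with that of Theorem~\ref{thm:main}, which depends on no other result of the article.

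\section{Sufficient conditions for posterior propriety}
\label{sec:suf}

Let $\eta_i=x_i^\top\beta+z_i^\top u$, where $x_i^\top$ and $z_i^\top$ are the $i$th rows of $X$ and $Z$. Given a distribution function $F$ and positive integers $m_1,\dots,m_n$, the binomial GLMM is
\begin{equation}
\label{eq:model}
Y_i\mid\beta,u\overset{ind}{\sim}\mathrm{Binomial}\big(m_i,F(\eta_i)\big),\qquad i=1,\dots,n .
\end{equation}
The vector $u$ consists of blocks $u_j\in\mathbb{R}^{q_j}$, $j=1,\dots,r$, and $Z=(Z_1,\dots,Z_r)$ is partitioned to match. Given the precisions $\tau=(\tau_1,\dots,\tau_r)$, the blocks are independent, and $u_j$ has the $N(0,\tau_j^{-1}\I_{q_j})$ density, which we write as $\phi(u_j\mid\tau_j)$. The prior on $(\beta,\tau)$ is the product of Lebesgue measure for $\beta$ and
\[
\pi(\tau_j)\propto\tau_j^{a_j-1}\exp(-b_j\tau_j),\qquad j=1,\dots,r .
\]
We normalize $\pi(\tau_j)$ whenever it is integrable. With $p(y_i\mid\beta,u)$ the probability mass function of $Y_i$, the normalizing constant is
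\begin{equation}
\label{eq:cy}
c(y)=\int_{\mathbb{R}^p}\int_{\mathbb{R}_+^r}\int_{\mathbb{R}^q}\prod_{i=1}^n p(y_i\mid\beta,u)\prod_{j=1}^r\phi(u_j\mid\tau_j)\pi(\tau_j)\,du\,d\tau\,d\beta .
\end{equation}
Propriety means $0<c(y)<\infty$. Positivity is automatic when $0<F<1$ everywhere, and, as in \citet{rr}, the sufficient conditions concern finiteness.

\subsection{Sufficient conditions for binomial data with gamma priors}
\label{subs:gamma}

Form a matrix $X^*_\triangle$ by listing
\[
\text{the row } x_i^\top \text{ whenever } y_i<m_i,\qquad
\text{the row } -x_i^\top \text{ whenever } y_i>0 .
\]
Up to the order of its rows, this is the matrix used by \citet{rr}, following \citet{rk}. Every $x_i^\top$ appears with at least one sign, so $X^*_\triangle$ and $X$ have the same rank. Inequalities between vectors are meant coordinatewise, and $\one$ is a vector of ones.

\begin{theorem}[Rao and Roy, 2023, Theorem 1]
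\label{thm:main}
In the model \eqref{eq:model}, we have $c(y)<\infty$ provided that
\begin{enumerate}
\item $X$ has rank $p$, and $e^\top X^*_\triangle=0$ for some vector $e$ with strictly positive entries;
\item $a_j>p/2$ and $b_j>0$ for every $j$;
\item $\int |t|^p\,dF(t)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses and conclusion are exactly those of \citet{rr}. Nothing is assumed about $Z$ or the $q_j$, and $F$ need not be continuous or symmetric. Taking all $m_i=1$ gives their Corollary 1 on binary data.
\end{remark}

\begin{remark}
The lemma of \citet{cs} used in the original proof says that, under condition 1, $X^*_\triangle\beta\le w$ implies $\|\beta\|\le C\|w\|$ for a constant $C$. We do not appeal to it. Its role is played by the boundedness of $K=\{\beta:X^*_\triangle\beta\le\one\}$, which we prove directly.
\end{remark}

\subsection{Sufficient conditions for binomial data with power priors}
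\label{subs:power}

Now let $b_j=0$ for $j\le s$ and $b_j>0$ for $j>s$, where $1\le s\le r$. Put
\[
W=(X,Z_1,\dots,Z_s),\qquad d=p-2\sum_{j=1}^s a_j ,
\]
and build $W^*_\triangle$ from the rows of $W$ as in Section~\ref{subs:gamma}.

\begin{theorem}
\label{thm:power}
In the model \eqref{eq:model}, we have $c(y)<\infty$ provided that
\begin{enumerate}
\item $W$ has full column rank, and $e^\top W^*_\triangle=0$ for some vector $e$ with strictly positive entries;
\item $-q_j/2<a_j<0$ for $j\le s$, and $a_j>d/2$ for $j>s$;
\item $\int |t|^d\,dF(t)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case $s=r$ is Theorem 2 of \citet{rr}, whose binary version goes back to \citet{csx}. The case $s<r$, which combines the two kinds of prior, is raised as a question in the discussion of \citet{rr}. For binary data, Theorem 1 of \citet{wr} also allows both kinds, under design conditions involving every block $Z_j$. Theorem~\ref{thm:power} places no condition on $Z_j$ for $j>s$.
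\end{remark}

\subsection{Sufficient conditions for Poisson data}
\label{subs:poisson}

In the Poisson GLMM with the log link, \eqref{eq:model} is replaced by $Y_i\mid\beta,u\overset{ind}{\sim}\mathrm{Poisson}(\exp\eta_i)$, and $c(y)$ is still given by \eqref{eq:cy}.

\begin{corollary}
\label{cor:poisson}
For Poisson data, form $X^*_\triangle$ and $W^*_\triangle$ using any positive integers $m_i\ge y_i$. Conditions 1 and 2 of Theorem~\ref{thm:main} imply $c(y)<\infty$, and so do conditions 1 and 2 of Theorem~\ref{thm:power}.
\end{corollary}

\begin{remark}
The choice $m_i=\max(y_1,\dots,y_n)$ gives Lemmas 1 and 2 of \citet{rr}, who compare the Poisson likelihood with a logistic one. Our proof needs no such comparison.
\end{remark}

\section{Necessary conditions for posterior propriety}
\label{sec:nec}

We return to binomial data and allow any $a_j\in\mathbb{R}$ and $b_j\ge0$.

\begin{theorem}
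\label{thm:nec}
If $0<c(y)<\infty$ in the model \eqref{eq:model}, then condition 1 of Theorem~\ref{thm:main} holds, and $a_j+q_j/2>0$ for every $j$.
\end{theorem}

\begin{remark}
This contains Theorems 3 and 4 of \citet{rr}, without the assumption in their Theorem 4 that $Z$ has full column rank. As in their proof and that of \citet{cs}, the starting point is a direction along which the likelihood does not decrease.
\end{remark}

\section{An example}
\label{sec:ex}

The following design shows that, for every $p$, the threshold $p/2$ in Theorem~\ref{thm:main} cannot be lowered. Take $n=2p$ binary responses with $y=(1,0,\dots,1,0)$, and let $x_{2i-1}$ and $x_{2i}$ both be the $i$th standard basis vector of $\mathbb{R}^p$. Let $Z=\I_{2p}$, $r=1$ and $a_1,b_1>0$. Condition 1 holds with $e=\one$, and $K=[-1,1]^p$.

Write $u_{1,1},\dots,u_{1,2p}$ for the coordinates of $u$. Generate the $k$th response as the indicator of $\delta_k\le\eta_k$, where the $\delta_k$ are independent draws from $F$, independent of $(\tau,u)$. The values of $\beta$ that reproduce $y$ form the box
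\[
\prod_{i=1}^p\big[\delta_{2i-1}-u_{1,2i-1},\ \delta_{2i}-u_{1,2i}\big),
\]
and $c(y)$ is its expected volume, by \eqref{eq:identity} in the Appendix. With probability at least $2^{-p}$, we have $\delta_{2i}\ge\delta_{2i-1}$ for all $i$. Given $\tau_1$, the differences $u_{1,2i-1}-u_{1,2i}$ are independent $N(0,2/\tau_1)$ variables. Hence
\[
c(y)\ge2^{-p}\,\E\prod_{i=1}^p\max(u_{1,2i-1}-u_{1,2i},0)=(4\pi)^{-p/2}\,\E\tau_1^{-p/2},
\]
which is infinite when $a_1\le p/2$, whatever the link.

\section{Discussion}
\label{sec:disc}

Inequality \eqref{eq:key} shows what each hypothesis of Theorem~\ref{thm:main} does. Condition 1 makes the first factor finite, and conditions 2 and 3 make the second factor finite. The matrix $Z$ enters only through $R$, which is why its rank is irrelevant. Normality is not needed either: the proof applies to any proper distribution for $u$ that does not depend on $\beta$ and satisfies $\E\|Zu\|^p<\infty$. We have not revisited the approximate Jeffreys' prior of \citet{rr} or their necessary condition for general exponential families.

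\bigskip
\noindent{\Large\bf Appendix: Proofs}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\{\beta\in\mathbb{R}^p:X^*_\triangle\beta\le\one\}$. For $\beta\in K$, the vector $v=\one-X^*_\triangle\beta$ is nonnegative and satisfies $e^\top v=e^\top\one$, so $0\le v_k\le e^\top\one/e_k$ for each $k$. Thus $X^*_\triangle\beta$ is bounded on $K$. Since $X^*_\triangle$ has rank $p$, the set $K$ is bounded.

By condition 2, the priors on the $\tau_j$ are proper. Draw $(\tau,u)$ from its prior and, independently, draw $\delta_{il}\overset{iid}{\sim}F$ for $1\le i\le n$ and $1\le l\le m_i$. Define
\[
\varepsilon_{il}=\delta_{il}-z_i^\top u,\qquad
Y_i(\beta)=\#\{l:\varepsilon_{il}\le x_i^\top\beta\},\qquad
R=1+\max_{i,l}|\varepsilon_{il}| .
\]
Given $(\tau,u)$, the counts $Y_i(\beta)$ are independent $\mathrm{Binomial}(m_i,F(\eta_i))$ variables, so \eqref{eq:cy} reads
\begin{equation}
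\label{eq:identity}
c(y)=\int_{\mathbb{R}^p}\PP\{Y(\beta)=y\}\,d\beta .
\end{equation}

Suppose that $Y(\beta)=y$. If $y_i<m_i$, then $x_i^\top\beta<\varepsilon_{il}\le R$ for some $l$. If $y_i>0$, then $-x_i^\top\beta\le-\varepsilon_{il}\le R$ for some $l$. Together these say that $X^*_\triangle\beta\le R\one$, that is, $\beta\in RK$. By Tonelli's theorem,
\[
c(y)\le\int_{\mathbb{R}^p}\PP(\beta\in RK)\,d\beta=\E\,\vol(RK)=\vol(K)\,\E R^p .
\]

It remains to see that $\E R^p<\infty$. Each $\delta_{il}$ has a finite $p$th absolute moment by condition 3. So does each coordinate of $u_j$, because it is $\tau_j^{-1/2}$ times an independent standard normal variable, and
\[
\E\tau_j^{-p/2}=b_j^{p/2}\,\Gamma(a_j-p/2)/\Gamma(a_j)<\infty
\]
by condition 2. Linear combinations and finite maxima preserve this property, so it holds for $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
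For $j\le s$ we have $a_j+q_j/2>0$, so the gamma integral gives
\[
\int_0^\infty\phi(u_j\mid\tau_j)\,\tau_j^{a_j-1}\,d\tau_j=C_j\|u_j\|^{-2a_j-q_j}\qquad(u_j\ne0)
\]
with $C_j<\infty$. Treat $\gamma=(\beta,u_1,\dots,u_s)$ as the vector of fixed effects, with design matrix $W$ and prior measure
\[
\mu(d\gamma)=\prod_{j=1}^s C_j\|u_j\|^{-2a_j-q_j}\,d\gamma .
\]
Each exponent exceeds $-q_j$ because $a_j<0$, so $\mu$ is finite on bounded sets. A change of scale gives $\mu(tA)=t^d\mu(A)$ for $t>0$ and Borel sets $A$.

Now repeat the preceding proof with $W$, $\gamma$ and $\mu$ in place of $X$, $\beta$ and Lebesgue measure. Only the blocks $u_j$ with $j>s$, if there are any, enter the noise $\varepsilon_{il}$. The set $K=\{\gamma:W^*_\triangle\gamma\le\one\}$ is bounded by condition 1, and
\[
c(y)=\int\PP\{Y(\gamma)=y\}\,\mu(d\gamma)\le\E\,\mu(RK)=\mu(K)\,\E R^d .
\]
The last moment is finite by condition 3 and because $a_j>d/2$ for $j>s$.
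\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
In the two preceding proofs, take $\delta_{il}=\log T_{il}$ for $l\ge1$, where $T_{i1}<T_{i2}<\cdots$ are the arrival times of the $i$th of $n$ independent Poisson processes of unit rate. The $i$th count is then the number of arrivals by time $\exp\eta_i$, so it has the required conditional distribution. In the definition of $R$, restrict the maximum to $l\le y_i+1$. If the $i$th count equals $y_i$, then $\eta_i<\delta_{i,y_i+1}$, and also $\delta_{i1}\le\eta_i$ when $y_i>0$. Hence the coefficient vector lies in $RK$ as before. The logarithm of a gamma variable has finite moments of every order, which takes the place of condition 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We use the theorem of \citet{stiemke}: for a real matrix $A$, either $e^\top A=0$ for some $e$ with strictly positive entries, or there is an $h$ with $Ah\le0$ and $Ah\ne0$.

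Suppose that condition 1 of Theorem~\ref{thm:main} fails. Then $X^*_\triangle h\le0$ for some $h\ne0$. Indeed, take a null vector of $X$ if its rank is less than $p$, and apply Stiemke's theorem otherwise. Thus $x_i^\top h\le0$ when $y_i<m_i$, and $x_i^\top h\ge0$ when $y_i>0$. It follows that each of the factors $F(\eta_i)^{y_i}$ and $\{1-F(\eta_i)\}^{m_i-y_i}$ is nondecreasing as $\beta$ moves in the direction $h$. A nonnegative nondecreasing function on $\mathbb{R}$ has integral $0$ or $\infty$. Integrating \eqref{eq:cy} first along lines parallel to $h$ therefore gives $c(y)\in\{0,\infty\}$.

If instead $a_j+q_j/2\le0$ for some $j$, then the integral of $\phi(u_j\mid\tau_j)\pi(\tau_j)$ over $\tau_j$ diverges at zero for every $u_j$. Integrating \eqref{eq:cy} first over $\tau_j$ again gives $c(y)\in\{0,\infty\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert and Chib(1993)]{ac}
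Albert, J.~H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{Journal of the American Statistical Association} \textbf{88} 669--679.

\bibitem[Chen and Shao(2001)]{cs}
Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. \emph{Proceedings of the American Mathematical Society} \textbf{129} 293--302.

\bibitem[Chen et~al.(2002)]{csx}
Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. \emph{Sankhy\=a, Series A} \textbf{64} 57--85.

\bibitem[Hannig(2009)]{hannig}
Hannig, J. (2009). On generalized fiducial inference. \emph{Statistica Sinica} \textbf{19} 491--544.

\bibitem[Hobert and Casella(1996)]{hc}
Hobert, J.~P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{Journal of the American Statistical Association} \textbf{91} 1461--1473.

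\bibitem[Michalak and Morris(2016)]{mm}
Michalak, S.~E. and Morris, C.~N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. \emph{Bayesian Analysis} \textbf{11} 545--571.

\bibitem[Rao and Roy(2023)]{rr}
Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

\bibitem[Roy and Kaiser(2013)]{rk}
Roy, V. and Kaiser, M.~S. (2013). Posterior propriety for Bayesian binomial regression models with a parametric family of link functions. \emph{Statistical Methodology} \textbf{13} 25--41.

\bibitem[Speckman et~al.(2009)]{sls}
Speckman, P.~L., Lee, J. and Sun, D. (2009). Existence of the MLE and propriety of posteriors for a general multinomial choice model. \emph{Statistica Sinica} \textbf{19} 731--748.

\bibitem[Stiemke(1915)]{stiemke}
Stiemke, E. (1915). \"Uber positive L\"osungen homogener linearer Gleichungen. \emph{Mathematische Annalen} \textbf{76} 340--342.

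\bibitem[Wang and Roy(2018)]{wr}
Wang, X. and Roy, V. (2018). Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. \emph{Electronic Journal of Statistics} \textbf{12} 4412--4439.

\end{thebibliography}

\end{document}
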